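# Learning Near-Optimal Auctions with Fewer Bids than Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many equilibrium bids are needed to learn a near-optimal winner-pays-bid or all-pay mechanism for $n$ single-parameter agents. In the model of Hartline and Taggart, $m$ design-time samples are used to choose a mechanism, which then ranks each bid among $K$ run-time samples. We determine both $m$ and $K$ for rank-based mechanisms, up to logarithmic factors. For regular distributions and any feasibility constraint, $m=\tilde O(n/\varepsilon)$ and $K=\tilde O(n/\varepsilon^2)$ suffice for a $1-\varepsilon$ fraction of the optimal revenue. By contrast, $\Omega(n/\varepsilon^3)$ samples of the true values are necessary even for a single item. For bounded values, $\tilde O(n/\varepsilon)$ design-time samples give additive loss $\varepsilon$ in welfare, and also in revenue when the constraint is downward closed. Our mechanisms group the ranks into blocks, so that equilibrium bids form tight clusters whose locations reveal the quantiles of the value distribution. We prove matching lower bounds for both kinds of samples.

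## 1 Introduction

Learning an auction from data is usually studied under the assumption that the designer observes the agents' values (Cole & Roughgarden, 2014; Devanur et al., 2016). That problem is well understood. Selling one item to $n$ agents with regular distributions, at relative revenue loss $\varepsilon$, takes $\tilde\Theta(n/\varepsilon^3)$ samples (Guo et al., 2019). For values in $[0,1]$ and a downward-closed constraint that serves at most $r$ agents, additive loss $\varepsilon$ takes $\tilde\Theta(nr/\varepsilon^2)$ samples (Guo et al., 2019; Chen et al., 2022).

Many deployed auctions charge agents their bids, so their data consist of strategic bids. The usual approach is to invert the equilibrium conditions, which requires estimating a density (Guerre et al., 2000). Chawla et al. (2014, 2016) avoid this step for rank-based auctions and estimate counterfactual revenues from $m$ bids at the rate $m^{-1/2}$.

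Hartline & Taggart (2019) formulated the full learning problem: find a family of non-truthful mechanisms such that equilibrium bids from any member suffice to select a near-optimal member. Their mechanisms rank each bid among $K$ samples from the same agent's bid distribution. They bound the relative loss from ranking by $O((n/K)^{1/3})$, and use the estimator of Chawla et al. to show that polynomially many design-time bids suffice for bounded values. For unbounded regular distributions, their guarantee uses $\tilde O(n^5/\varepsilon^8)$ samples of values. This leaves open how many samples of either kind are needed.

We answer this question for rank-based mechanisms, and the design-time answer lies well below the sample complexity of learning from values. An equilibrium bid is a best response to a whole distribution, so it can carry more information than one draw from it. It is known that winning bids in large pay-your-bid auctions gather near the market-clearing price (Swinkels, 2001). We create many such prices at once, at prescribed quantiles. The learner then only has to see each price a logarithmic number of times.

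### 1.1 Contributions

- We construct mechanisms whose equilibrium bids determine a bounded quantile function to accuracy $\tilde O(1/m)$ from $m$ samples (Theorem 3.5 and Remark 3.6).
- We learn near-optimal mechanisms with the sample sizes in Table 1 (Theorem 4.1). This covers irregular distributions, unbounded regular distributions, and constraints that are not downward closed. In setting (d), even $m+K$ is smaller than the necessary number of value samples by a factor $\tilde\Omega(1/\varepsilon)$.
- We show that all entries for $m$ and $K$ are optimal for rank-based mechanisms, up to logarithmic factors (Theorems 4.2 and 4.3). The bound on $K$ holds for every distribution-free statistic in place of the rank.

| | Objective | Values | Constraint | Loss | $m$ | $K$ | Value samples |
|---|---|---|---|---|---|---|---|
| (a) | welfare | $[0,1]$ | any | additive | $n/\varepsilon$ | $nr/\varepsilon^2$ | – |
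| (b) | revenue | $[0,1]$ | downward closed | additive | $n/\varepsilon$ | $nr/\varepsilon^2$ | $\tilde\Theta(nr/\varepsilon^2)$ |
| (c) | revenue | $[0,1]$ | any | additive | $n^2/\varepsilon$ | $n^3/\varepsilon^2$ | $\tilde O(n^3/\varepsilon^2)$ |
| (d) | revenue | regular | any | relative | $n/\varepsilon$ | $n/\varepsilon^2$ | $\Omega(n/\varepsilon^3)$ |

*Table 1. Worst-case sample sizes, up to logarithmic factors. The last column is from Guo et al. (2019) and Chen et al. (2022).*

**Notation.** An agent with value distribution $F$ has a uniform quantile $q\in(0,1]$ and the value $v(q)=\sup\{z:\mathbb P_F(\text{value}\ge z)\ge q\}$. Thus small quantiles correspond to high values. We put $V(q)=\int_0^qv$ and $R(q)=qv(q)$, with $R(0)=0$, and call $F$ *regular* if $R$ is concave. For values in $[0,1]$ we set $v(0)=1$. The Bernstein polynomials are $b_{k,K}(q)=\binom Kkq^k(1-q)^{K-k}$. The symbols $O$, $\Omega$ and $\gtrsim$ hide absolute constants, and a tilde also hides logarithms. We drop the agent index $i$ when only one agent is involved.

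## 2 Rank-Based Mechanisms and Their Equilibria

There are $n$ risk-neutral agents with independent nonnegative values. The feasible allocations form a set $\mathcal X\subseteq\{0,1\}^n$, and $r=\max_{X\in\mathcal X}\sum_iX_i$. We assume that for each $i$ some $X^{i+}\in\mathcal X$ serves $i$ and some $X^{i-}\in\mathcal X$ does not.

The benchmark $\mathrm{OPT}$ is the optimal expected welfare, or the optimal expected revenue of a Bayesian incentive compatible, individually rational mechanism. Additive loss $\varepsilon$ means performance at least $\mathrm{OPT}-\varepsilon$, and relative loss $\varepsilon$ means at least $(1-\varepsilon)\mathrm{OPT}$.

Each agent submits a nonnegative bid. She pays it always (*all-pay*) or only when served (*winner-pays-bid*). All our results hold for both formats. The mechanism also receives $K$ independent *run-time samples* from each agent's bid distribution, which the agents do not see. In an *equilibrium*, every strategy is a best response when the other bids and the samples are generated by the strategies.

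The *rank* $A_i\in\{0,\dots,K\}$ counts the samples of agent $i$ that lie above her bid, with ties broken at random. A *rank-based mechanism* chooses its allocation as a randomized function of $(A_1,\dots,A_n)$. Under any strategies the ranks are independent and uniform. Hence the *weights*
$$w_i(k)=\mathbb P(i\text{ is served}\mid A_i=k)$$
depend on the mechanism alone. As in Hartline & Taggart (2019), we require them to be nonincreasing in $k$.

**Definition 2.1.** A family of mechanisms is *learnable from $m$ design-time samples*, with loss $\varepsilon$ and confidence $1-\delta$, if some algorithm has the following property for all admissible value distributions. Given any member of the family and $m$ independent equilibrium bid profiles from it, the algorithm returns, with probability at least $1-\delta$, a member with loss at most $\varepsilon$ in every equilibrium.

The next lemma is essentially due to Chawla & Hartline (2013) and Hartline & Taggart (2019). We include a proof that allows atoms.

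**Lemma 2.2 (Equilibrium).** *Suppose that an agent's weights are not constant, and let*
$$x(q)=\sum_{k=0}^Kw(k)\,b_{k,K}(q),\qquad P(q)=-\int_q^1v(t)\,x'(t)\,dt. \tag{1}$$
*Up to null sets, her unique equilibrium behavior is to bid $b(q)=P(q)$ in the all-pay format and $b(q)=P(q)/x(q)$ in the winner-pays-bid format. The function $b$ is nonincreasing, and her rank given $q$ is $\mathrm{Bin}(K,q)$.*

*Proof.* See Appendix B.1. ∎

If the weights are constant, bidding zero is a best response.

**Example 2.3.** Let $w(k)=\mathbf 1\{k<k_1\}$ in the all-pay format, and let $T$ be the $k_1$-th smallest of $K$ uniform variables. Then $b(q)=\mathbb E[v(T)\mathbf 1\{T>q\}]$. All agents whose quantile is well below $k_1/K$ bid almost exactly $\mathbb E\,v(T)$, so one such bid reveals this number.

## 3 Estimating Quantiles from Equilibrium Bids

We now superimpose many copies of Example 2.3. Their thresholds must be far enough apart for the clusters to be distinct, and close enough together to approximate an optimal mechanism.

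### 3.1 Block mechanisms

Fix parameters $0<\eta\le1/240$ and $1\le\rho\le n$, and put
$$J=\Big\lceil\frac{\sqrt{n\rho}}{\eta}\Big\rceil,\quad c=\Big\lceil\frac\rho\eta\Big\rceil,\quad g=\frac{\eta}{n^2(J+1)},\quad \zeta=\frac{g^{10}}{784},\quad a=\Big\lceil134\log\frac2\zeta\Big\rceil .$$
Note that $g\le\eta^2/n^2$ and $a=O(\log(n/\eta))$.

**Definition 3.1 (Blocks).** For $0\le j\le J$ let $\ell_j=c+\min\{j,J-j\}$. Set
$$Z=\sum_{j=0}^J\ell_j,\qquad K=aZ-1,\qquad p_j=\frac{\ell_j}Z,\qquad t_j=\sum_{l<j}p_l,\qquad k_j=(K+1)t_j .$$
The *block* of agent $i$ is the index $B_i=j$ for which $k_j\le A_i<k_{j+1}$. The *core* of block $j$ is the interval $Q_j=[t_j+p_j/8,\;t_{j+1}-p_j/8]$.

Thus $t_0=0$, $t_{J+1}=1$ and $\mathbb P(B_i=j)=p_j$.

**Definition 3.2 (Block mechanisms).** A member of the family $\mathcal M(\eta,\rho)$ is specified by real numbers $\psi_{i0}\ge\dots\ge\psi_{iJ}$ for each agent $i$.

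- With probability $1-\eta/n$, it chooses $X\in\mathcal X$ maximizing $\sum_i\psi_{i,B_i}X_i$, with ties broken in a fixed order.
- Otherwise it picks an agent $i$ uniformly. It then chooses $X^{i+}$ with probability $1-B_i/(J+1)$ and $X^{i-}$ with the remaining probability.

The first branch is a surrogate ranking mechanism in the sense of Hartline & Taggart (2019), with surrogate values that are constant on blocks.

For $1\le j\le J$, let $T_j$ be the $k_j$-th smallest quantile among an agent's run-time samples, and let $T_{J+1}=1$. Then $\mathbb E\,T_j=t_j$. Define
$$\omega(t)=\frac{8\eta}n+3\eta\sqrt{\frac t{n\rho}} .$$

**Lemma 3.3 (Properties of the blocks).**

1. *We have $n\rho/(4\eta^2)\le Z\le12n\rho/\eta^2$, and hence $K=O(n\rho\,\eta^{-2}\log(n/\eta))$.*
2. *For $t\in[t_j,t_{j+1}]$, we have $\eta/(12n)\le p_j\le\omega(\min\{t,1-t\})$. Adjacent $p_j$ differ by a factor of at most $2$.*
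3. *For $q\in Q_j$, we have $\mathbb P(B\ne j\mid q)\le\zeta$. For $1\le j\le J$, we have $\mathbb P(T_j\notin[t_{j-1},t_{j+1}])\le2\zeta$.*

*Proof.* See Appendix B.2. ∎

### 3.2 Clustering of the bids

Fix an agent, and let $w_j$ be her weight on block $j$. Put $w_{J+1}=0$ and $\Delta_j=w_{j-1}-w_j$. The first branch of the mechanism is monotone by Lemma A.2(1), so the second branch ensures that $\Delta_j\ge g$ for $1\le j\le J+1$. Since $B<j$ exactly when $T_j>q$, formula (1) becomes
$$x(q)=\sum_{j=1}^{J+1}\Delta_j\,\mathbb P(T_j>q),\qquad P(q)=\sum_{j=1}^J\Delta_j\,\mathbb E\big[v(T_j)\mathbf 1\{T_j>q\}\big]. \tag{2}$$

We want to estimate the *prices*
$$\pi_j=\mathbb E\,v(T_j)\quad(1\le j\le J),\qquad \pi_{J+1}=0.$$
They are nonincreasing and at most $S=(\mathbb E\,v(T_1)^2)^{1/2}$, which we assume to be finite. Let $d_j=1$ in the all-pay format and $d_j=w_j$ in the winner-pays-bid format. The cluster locations are
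$$y_j=\frac1{d_j}\sum_{l=j+1}^J\Delta_l\pi_l,\qquad 0\le j\le J .$$

**Lemma 3.4 (Tight and separated clusters).** *Let $\xi=g^4S/14$. Then $|b(q)-y_j|\le\xi$ for $q\in Q_j$, and $y_{j+1}\le(1-g^2)y_j$ for $j<J$.*

*Proof.* In both formats $y_j\le\pi_{j+1}\le S$. Fix $q\in Q_j$. By (2), Lemma 3.3(3) and the Cauchy–Schwarz inequality,
$$|P(q)-d_jy_j|\le\mathbb E\big[v(T_1)\mathbf 1\{B\neq j\}\big]\le S\sqrt\zeta,\qquad |x(q)-w_j|\le\zeta .$$
As $x(q)\ge g$, in both formats $|b(q)-y_j|\le(S\sqrt\zeta+S\zeta)/g\le\xi$.

In the all-pay format, $y_j-y_{j+1}=\Delta_{j+1}\pi_{j+1}\ge gy_j$. In the winner-pays-bid format, $y_{j+1}\le(1-w_J/w_{j+1})\pi_{j+1}\le(1-g)\pi_{j+1}$, and so
$$y_j-y_{j+1}=\frac{\Delta_{j+1}}{w_j}(\pi_{j+1}-y_{j+1})\ge g^2\pi_{j+1}\ge g^2y_j. \qquad ∎$$

### 3.3 The estimator and its finite-sample bound

Empirical quantiles do not identify the clusters, because their error of order $m^{-1/2}$ can span many blocks. We therefore remove the clusters one at a time, which keeps counting errors from accumulating.

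> **Algorithm 1.** Input: $m$ bids of one agent, and her weights.
>
> 1. For $j=0,\dots,J-1$, let $\hat y_j$ be the $\lceil mp_j/2\rceil$-th largest remaining bid (or $0$ if there is none), and then delete all bids that are at least $(1-g^2/2)\hat y_j$.
> 2. Set $\hat y_J=0$. Return $\hat\pi_j=(d_{j-1}\hat y_{j-1}-d_j\hat y_j)/\Delta_j$ for $1\le j\le J$, and $\hat\pi_{J+1}=0$.

**Theorem 3.5 (Estimation of the prices).** *Apply Algorithm 1 to*
$$m\ge\frac{864\,n}{\eta}\log\frac{2nJ}\delta$$
*equilibrium bid profiles from any member of $\mathcal M(\eta,\rho)$. With probability at least $1-\delta$, we have $|\hat\pi_{ij}-\pi_{ij}|\le gS_i$ for all $i$ and $j$.*

*Proof.* See Appendix B.3. ∎

**Remark 3.6 (Comparison with value samples).** For values in $[0,1]$, Lemma 3.3(3) gives
$$v(t_{j+1})-2\zeta\le\pi_j\le v(t_{j-1})+2\zeta,\qquad 1\le j\le J. \tag{3}$$
If $\rho=n$, then every $p_j$ is at most $11\eta/n$. So the estimates locate the graph of $v$ within $\tilde O(1/m)$ in both coordinates. From $m$ values, the attainable accuracy is of order $m^{-1/2}$.

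## 4 Sample Complexity of Welfare and Revenue Maximization

### 4.1 Upper bounds

For each agent, let $D_i:[0,1]\to\mathbb R$ be linear between consecutive points $t_j$, with $D_i(0)=0$ and
$$D_i(t_j)=\sum_{l=1}^jp_{l-1}\pi_{il}\quad\text{for welfare},\qquad D_i(t_j)=t_j\pi_{ij}\quad\text{for revenue}. \tag{4}$$
The learner forms $\hat D_i$ in the same way from $\hat\pi_{ij}$. It returns the block mechanism in which $\psi_{ij}$ is the slope, on $[t_j,t_{j+1}]$, of the least concave majorant of $\hat D_i$. This is the ironing procedure of Myerson (1981).

**Theorem 4.1 (Learning from bids).** *Let $0<\varepsilon,\delta<1$. In each setting of Table 1, there are $\eta$ and $\rho$ such that $\mathcal M(\eta,\rho)$ is learnable with loss $\varepsilon$ and confidence $1-\delta$, with the following sample sizes.*

- *In (a) and (b): $m=O\big(\frac n\varepsilon\log\frac{2n}{\varepsilon\delta}\big)$ and $K=O\big(\frac{nr}{\varepsilon^2}\log\frac{2n}\varepsilon\big)$.*
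- *In (c): $m=O\big(\frac{n^2}\varepsilon\log^{3/2}\frac{2n}{\varepsilon\delta}\big)$ and $K=O\big(\frac{n^3}{\varepsilon^2}\log^2\frac{2n}\varepsilon\big)$.*
- *In (d): $m=O\big(\frac n\varepsilon\log\frac{2n}{\varepsilon\delta}\big)$ and $K=O\big(\frac{n}{\varepsilon^2}\log\frac{2n}\varepsilon\big)$.*

*Proof.* See Appendix B.4. ∎

### 4.2 Lower bounds

Let $n\ge2$, with $n\ge2r$ in settings (a) and (b), and let $\varepsilon$ be below a small absolute constant.

**Theorem 4.2 (Design-time samples).** *In each setting there is a constraint $\mathcal X$ with the following property. If a family of rank-based mechanisms, with any number of run-time samples, is learnable with loss $\varepsilon$ and confidence $2/3$, then $m=\Omega(n/\varepsilon)$. In setting (c), $m=\Omega(n^2/\varepsilon)$.*

*Proof.* See Appendix B.5. ∎

Call a randomized statistic of a bid and $K$ samples *distribution-free* if its law is the same for every $G$ when its $K+1$ arguments are i.i.d. from $G$. The rank is one example, and this property is what decouples the agents' incentives in Lemma 2.2.

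**Theorem 4.3 (Run-time samples).** *Consider mechanisms whose allocation depends on each agent's bid and samples only through a distribution-free statistic, randomized independently across agents. In each setting there is an instance on which loss $\varepsilon$ in any equilibrium requires $K$ to be at least a constant times the entry in Table 1. This holds even if the designer knows the value distributions.*

*Proof.* See Appendix B.6. ∎

## 5 Conclusions, Future Work, and Limitations

We determined the design-time and run-time sample complexity of rank-based winner-pays-bid and all-pay mechanisms, up to logarithmic factors. The design-time complexity is linear in $1/\varepsilon$, while learning revenue from values takes a number of samples quadratic or cubic in $1/\varepsilon$. For bounded values the saving concerns $m$ only, since $K$ is of the same order as the value-sample bounds. For regular distributions it also concerns $m+K$.

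The additional information comes from the model's assumption that agents best respond to the true bid distributions. Algorithm 1 does not need exact bids. An error of at most $\xi$ in each recorded bid moves each order statistic by at most $\xi$, which only doubles the bound in Theorem 3.5. We do not treat larger deviations from equilibrium.

Our lower bounds apply to the stated classes of mechanisms. They do not cover mechanisms that ask the agents about the prior, such as that of Caillaud & Robert (2005). It remains open whether the logarithmic factors can be removed.

# Appendix

Appendix A collects the standard facts that we use, and Appendix B contains the deferred proofs.

## A Well-known results

We break ties by attaching an independent uniform tag to each bid. For a tagged bid, let $U$ be the probability that an independent tagged draw from the bid distribution $G$ lies above it. For the Bernstein form of the rank law below, see Elvira et al. (2021) and Stein & de Frutos (2026, Lemma B.1).

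**Lemma A.1 (Ranks and Bernstein polynomials).**

1. *If the bid is drawn from $G$, then $U$ is uniform and $\mathbb P(A=k\mid U)=b_{k,K}(U)$. In particular, $A$ is uniform.*
2. *The polynomials $b_{0,K},\dots,b_{K,K}$ are linearly independent and sum to one. A combination of them with nonincreasing, nonconstant coefficients is strictly decreasing.*
3. *The $k$-th smallest $T$ of $K$ independent uniform variables has mean $t=k/(K+1)$ and variance $t(1-t)/(K+2)$. For $k\ge3$,*
$$\mathbb E\,T^{-1}=\frac K{k-1},\qquad \mathbb E\,T^{-2}=\frac{K(K-1)}{(k-1)(k-2)}.$$

A *quantile rule* is a map $X:[0,1]^n\to\mathcal X$ such that $X_i$ is nonincreasing in $q_i$. Its *thresholds* are $\tau_i=\tau_i(q_{-i})=\int_0^1X_i\,dq_i$. Agent $i$ is served if $q_i<\tau_i$ and is not served if $q_i>\tau_i$. For uniform quantiles, $\sum_i\mathbb E\,\tau_i\le r$.

**Lemma A.2 (Myerson, 1981; Bulow & Roberts, 1989).**

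1. *If $X$ maximizes $\sum_i\psi_iX_i$ over $\mathcal X$, with ties broken in a fixed order, then $X_i$ is nondecreasing in $\psi_i$.*
2. *$\mathrm{OPT}$ is the supremum over quantile rules of $\sum_i\mathbb E\,V_i(\tau_i)$ for welfare, and of $\sum_i\mathbb E\,R_i(\tau_i)$ for revenue.*
3. *Suppose that $R_i(q)=\int_0^q\varphi_i$ with $\varphi_i$ nonincreasing. Then the revenue in any equilibrium is at most $\mathbb E\sum_i\varphi_i(q_i)X_i$, and the optimal revenue is $\mathbb E\max_{X\in\mathcal X}\sum_i\varphi_i(q_i)X_i$.*

Applying part 2 to the rule that switches from $X^{i+}$ to $X^{i-}$ at $q_i=q$ shows that the optimal revenue is at least $R_i(q)$.

## B Proofs of theorems

### B.1 Proof of Lemma 2.2

The other agents' ranks are independent and uniform whatever their strategies are. So an agent who obtains rank $k$ is served with probability $w(k)$, and we may treat each agent separately.

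*Existence.* In the all-pay format, $b'=vx'$ almost everywhere. In the winner-pays-bid format, $b\le v$ and $b'=(v-b)x'/x$. Hence $b$ is continuous and nonincreasing on $(0,1)$, and $v$ is constant inside any interval on which $b$ is constant. We may therefore couple the tags so that $U=q$.

For all $q$ and $u$,
$$\big[v(q)x(q)-P(q)\big]-\big[v(q)x(u)-P(u)\big]=-\int_q^u\big(v(q)-v(t)\big)x'(t)\,dt\ge0 .$$
A deviation to a bid in the range of $b$ yields an average of payoffs $v(q)x(u)-P(u)$. A bid above the range is no better than the limit $u\to0$. A bid below the range either equals zero, or never wins and costs nothing. In both cases it yields the limit $u\to1$. So no deviation is profitable.

*Uniqueness.* In any equilibrium, write the bid as a nonincreasing function $\beta(U)$. Let $\tilde P=\beta$ in the all-pay format and $\tilde P=\beta x$ in the winner-pays-bid format.

A bid slightly above $\beta(u)$ wins with probability at least $x(u)$, and a zero bid has nonnegative utility. Hence the equilibrium utility of a value $z$ is at least $\sup_u[zx(u)-\tilde P(u)]$. It also equals the conditional mean of $zx(U)-\tilde P(U)$, so $U$ attains the supremum almost surely. As $x$ is strictly decreasing, the value is nonincreasing in $U$ and thus equals $v(U)$ almost surely.

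For $u<u'$ outside a null set, optimality gives
$$v(u')\big(x(u)-x(u')\big)\le\tilde P(u)-\tilde P(u')\le v(u)\big(x(u)-x(u')\big).$$
Summing over fine partitions shows that $\tilde P-P$ is constant almost everywhere. Comparison with a zero bid gives $0\le\tilde P(u)\le v(u)(x(u)-x(1))$. The right-hand side tends to zero as $u\to1$, so the constant is zero. ∎

### B.2 Proof of Lemma 3.3

We have $Z=c(J+1)+\lfloor J^2/4\rfloor$ and $1\le c\le J$, so $J^2/4\le Z\le3J^2$. This gives part 1, and also $\eta/(12n)\le c/Z\le8\eta/n$.

Let $j'=\min\{j,J-j\}$ and $t\in[t_j,t_{j+1}]$. By the symmetry of the blocks,
$$\frac{j'^2}{2Z}\le\frac1Z\sum_{l<j'}(c+l)\le\min\{t,1-t\}\le\frac1Z\sum_{l\le j'}(c+l)\le\frac{\ell_j^2}Z. \tag{5}$$
Hence $p_j=(c+j')/Z\le8\eta/n+\sqrt{2\min\{t,1-t\}/Z}\le\omega(\min\{t,1-t\})$. Adjacent $\ell_j$ differ by at most one, which completes part 2.

For $q\in Q_j$, the rank is $\mathrm{Bin}(K,q)$, and its variance is at most $a\ell_j^2$ by (5). If $B\ne j$, the rank deviates from its mean by at least $a\ell_j/8$. Bernstein's inequality bounds this probability by
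$$2\exp\Big(-\frac{a^2\ell_j^2/64}{2a\ell_j^2+a\ell_j/12}\Big)\le2e^{-a/134}\le\zeta .$$
Finally, fix $q\in Q_{j-1}$ and $q'\in Q_j$. With probability at least $1-2\zeta$ they are assigned to blocks $j-1$ and $j$, and then $q<T_j<q'$. ∎

### B.3 Proof of Theorem 3.5

Fix an agent. Her observed bids are the values of $b$ at $m$ independent uniform quantiles. The core $Q_j$ has length $3p_j/4$. The gap before it, which starts at the end of $Q_{j-1}$ or at $0$, has length at most $3p_j/8$.

By the Chernoff bounds, with probability at least $1-2e^{-mp_j/72}$, the core contains at least $mp_j/2$ of the quantiles and the gap contains fewer than $mp_j/2$. Since $p_j\ge\eta/(12n)$, this holds for all agents and all $j<J$ with probability at least $1-\delta$. We work on this event.

Call step $j$ *aligned* if, when it starts, all bids with quantile up to the end of $Q_{j-1}$ have been deleted, and no bid with quantile in or after $Q_j$ has been deleted. Step $0$ is aligned. In an aligned step, the $\lceil mp_j/2\rceil$-th smallest remaining quantile lies in $Q_j$. Hence $|\hat y_j-y_j|\le\xi$ by Lemma 3.4.

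Suppose that step $j$ is aligned and $y_j>6\xi/g^2$. By Lemma 3.4, the deletion threshold satisfies
$$y_{j+1}+2\xi<(1-g^2/2)\,\hat y_j<y_j-2\xi .$$
Since $b$ is nonincreasing and within $\xi$ of the cluster locations on the cores, step $j+1$ is aligned too.

Thus the steps are aligned up to and including the first index $j$ with $y_j\le6\xi/g^2$. Both $y_l$ and $\hat y_l$ are nonincreasing in $l$, so from that index on they lie in $[0,7\xi/g^2]$. Also $\hat y_J=y_J=0$. Therefore $|\hat y_l-y_l|\le7\xi/g^2$ for every $l$.

Finally, $\Delta_j\pi_j=d_{j-1}y_{j-1}-d_jy_j$, with $\Delta_j\ge g$ and $d_j\le1$. This gives $|\hat\pi_j-\pi_j|\le14\xi/g^3=gS$. ∎

### B.4 Proof of Theorem 4.1

We work on the event of Theorem 3.5. A *block rule* is a randomized map from $(B_1,\dots,B_n)$ to $\mathcal X$ with nonincreasing weights.

**Step 1: A proxy for the performance.** Integrating (2) shows that the equilibrium performance of a block rule is
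$$W=\sum_i\sum_{j=1}^{J+1}\Delta_{ij}C_{ij}.$$
For welfare, $C_{ij}=\mathbb E\,V_i(T_j)$. For revenue, $C_{ij}=\mathbb E\,R_i(T_j)$ for $j\le J$, and $C_{i,J+1}=0$. Define
$$\Phi=\sum_i\sum_{j=1}^{J+1}\Delta_{ij}D_i(t_j),$$
and define $\hat\Phi$ in the same way from $\hat D_i$. Since $\sum_j\Delta_{ij}\le1$, we have $|\hat\Phi-\Phi|\le g\sum_iS_i$ for every block rule.

Let $X^\psi$ be the first branch of the learned mechanism, and let $H_i$ be the least concave majorant of $\hat D_i$. For any block rule $X$, summation by parts gives
$$\hat\Phi(X)\le\sum_{i,j}\Delta_{ij}H_i(t_j)=\sum_{i,j}p_j\psi_{ij}w_{ij}=\mathbb E\sum_i\psi_{i,B_i}X_i .$$
The rule $X^\psi$ maximizes the right-hand side. It also attains equality, because $H_i(t_j)>\hat D_i(t_j)$ implies $\psi_{i,j-1}=\psi_{ij}$ and hence $\Delta_{ij}=0$. Writing $\Phi^*$ for the supremum of $\Phi$ over block rules, we obtain
$$\Phi(X^\psi)\ge\Phi^*-2g\sum_iS_i. \tag{6}$$
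Since $W$ is linear and nonnegative, the learned mechanism has performance at least $(1-\eta/n)W(X^\psi)$. It remains to compare $W$ with $\Phi$, and $\Phi^*$ with $\mathrm{OPT}$.

**Step 2: Block rules from quantile rules.** We resample within intervals, as in Hartline & Lucier (2010). Given a quantile rule $X$, draw $U_i$ uniformly from $[t_{B_i},t_{B_i+1}]$ and choose $X(U)$. The $U_i$ are independent and uniform on $[0,1]$.

Condition on $U_{-i}$ and write $\tau_i=t_j+\alpha p_j$ with $\alpha\in[0,1]$. The weights of agent $i$ are then $1$ before block $j$, $\alpha$ on block $j$, and $0$ afterwards. Her contribution to $\Phi$ is $(1-\alpha)D_i(t_j)+\alpha D_i(t_{j+1})=D_i(\tau_i)$. Hence
$$\Phi^*\ge\sum_i\mathbb E\,D_i(\tau_i)\quad\text{for every quantile rule.} \tag{7}$$

We also extend quantile rules to $\mathbb R^n$. If some coordinate lies outside $[0,1]$, give agent $i$ the score $1$, $0$ or $-1$ according to whether $q_i<0$, $q_i\in[0,1]$ or $q_i>1$. Then choose a feasible allocation of maximum total score, with ties broken in a fixed order.

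If $q_{-i}\in[0,1]^{n-1}$, the existence of $X^{i\pm}$ ensures that agent $i$ is still served below $\tau_i$ and not above it. For other $q_{-i}$, monotonicity in $q_i$ follows from Lemma A.2(1). So $X(\theta(q_1),\dots,\theta(q_n))$ is a quantile rule for every nondecreasing $\theta:[0,1]\to\mathbb R$.

**Step 3: Bounded values.** Here $S_i\le1$, so $g\sum_iS_i\le\eta$. Assume $\rho\le r$. If measures $\mu_i$ on $[0,1]$ have mass at most one and $\sum_i\int t\,d\mu_i\le r$, then the Cauchy–Schwarz inequality gives
$$\sum_i\int\omega\,d\mu_i\le11\eta\sqrt{r/\rho}. \tag{8}$$

For welfare, (3) gives $|D'(q)-v(q)|\le v(t_{j-1})-v(t_{j+1})+2\zeta$ on $(t_{j-1},t_j)$. This includes $j=J+1$ if we set $v(t_{J+2})=0$. Every such interval that meets $[0,t]$ has length at most $\omega(t)$, and the differences of $v$ sum to at most $2$. Hence
$$|D(t)-V(t)|\le2\omega(t)+2\zeta\le3\omega(t). \tag{9}$$

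By Lemmas A.1(3) and 3.3(1), $\mathbb E|T_j-t_j|\le\sqrt{t_j/Z}\le\omega(t_j)$. Since $V$ is $1$-Lipschitz, it follows that $D(t_j)-C_j\le4\omega(t_j)$ for welfare. For revenue, $D(t_j)-C_j=\mathbb E[(t_j-T_j)v(T_j)]\le\omega(t_j)$.

The sum $\sum_{i,j}\Delta_{ij}t_j$ is the expected number of agents served, so it is at most $r$. Therefore (8) yields, for every block rule and both objectives,
$$W\ge\Phi-44\eta\sqrt{r/\rho}. \tag{10}$$

**Step 4: Settings (a) and (b).** Take $\rho=r$. In (a), Lemma A.2(2) and (7)–(9) give $\Phi^*\ge\mathrm{OPT}-33\eta$.

In (b), take any quantile rule. Replace each threshold $\tau\in[t_j,t_{j+1}]$ by $\tau'=t_{j-1}$ if $j\ge2$, and by $\tau'=0$ otherwise. The new rule is feasible because $\mathcal X$ is downward closed. We have $\tau-\tau'\le2\omega(\tau)$, so (3) gives
$$D(\tau')\ge\tau'v(\tau)-2\zeta\ge R(\tau)-3\omega(\tau).$$
Again $\Phi^*\ge\mathrm{OPT}-33\eta$.

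By (6) and (10), the loss in both settings is $O(\eta)$. Choose $\eta$ to be a small constant times $\varepsilon$. The sample sizes follow from Lemma 3.3(1) and Theorem 3.5.

**Step 5: Setting (c).** Take $\rho=1$. Agents can no longer be dropped individually, so we shift their quantiles and control the change in distribution. Chen et al. (2022) use a similar comparison of product distributions.

Let $\theta$ map $[t_j,t_{j+1}]$ affinely onto $[t_{j+2},t_{j+3}]$ for $j\le J-2$, and let $\theta=2$ on $(t_{J-1},1]$. Given a quantile rule $X$, define
$$M(q)=\sum_iX_i(q)\,v_i(\tau_i(q_{-i}))\quad\text{on }[0,1]^n,$$
and $M=0$ elsewhere. Then $0\le M\le n$ and $\mathbb E\,M(U)=\sum_i\mathbb E\,R_i(\tau_i)$.

Consider the rule $X(\theta(U))$, with $\theta$ applied coordinatewise. Condition on $U_{-i}$, suppose that $\theta(U_{-i})\in[0,1]^{n-1}$, and put $\tau=\tau_i(\theta(U_{-i}))$. Let $\tau'$ be the threshold for $U_i$, which is also the conditional probability that $i$ is served. If $\tau'\in(t_j,t_{j+1}]$, then $j\le J-2$ and $\tau\ge t_{j+2}$. By (3) and the monotonicity of the prices,
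$$D_i(\tau')\ge\tau'\pi_{i,j+1}\ge\tau'v_i(\tau)-2\zeta .$$
The resulting bound is trivial if $\tau'=0$. For all other $U_{-i}$ we use $D_i\ge0$. Thus (7) gives $\Phi^*\ge\mathbb E\,M(\theta(U))-2n\zeta$.

Let $\theta^\circ$ agree with $\theta$, except that it maps the last two intervals affinely onto the first two. Then $\theta(U)\neq\theta^\circ(U)$ with probability at most $n(p_{J-1}+p_J)\le24\eta$. The density of $\theta^\circ(U_i)$ on $[t_j,t_{j+1}]$ is $p_{j-2}/p_j$, with indices modulo $J+1$. Since $|\ell_{j-2}-\ell_j|\le2$, its $\chi^2$-divergence from the uniform law is
$$\sum_j\frac{(p_{j-2}-p_j)^2}{p_j}\le\frac4Z\sum_j\frac1{\ell_j}\le\frac8Z\Big(1+\log\Big(1+\frac Jc\Big)\Big)=O\Big(\frac{\eta^2\log2n}n\Big).$$
The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over coordinates. By Pinsker's inequality, $\theta(U)$ and $U$ are therefore within total variation distance $O(\eta\sqrt{\log2n})$.

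Hence $\Phi^*\ge\mathrm{OPT}-O(n\eta\sqrt{\log2n})$. By (6) and (10), it suffices to take $\eta$ to be a small constant times $\varepsilon/(n\sqrt{\log2n})$.

**Step 6: Setting (d).** Take $\rho=1$. Since $v_i(q)\le\mathrm{OPT}/q$, Lemma A.1(3) gives $S_i\le2\,\mathrm{OPT}/t_1\le24n\,\mathrm{OPT}/\eta$. Hence
$$g\sum_iS_i\le24\eta\,\mathrm{OPT}. \tag{11}$$

To compare $W$ with $\Phi$, fix $1\le j\le J$ and write $T=T_j$ and $t=t_j$. As $R$ is concave and nonnegative, $R(q)/(1-q)$ is nondecreasing. Both for $T<t$ and for $T>t$, this implies
$$0\le(t-T)\big(v(T)-v(t)\big)\le\frac{v(t)}{1-t}\cdot\frac{(t-T)^2}T .$$
The middle term has mean $D(t)-C_j$. By Lemma A.1(3), $\mathbb E[(t-T)^2/T]=t(1-t)/(k_j-1)$. Since $k_j-1\ge ac-1\ge1/\eta$, we get $0\le D(t)-C_j\le\eta R(t)$.

Let $\bar t=\min\{t,1-t\}$. Concavity gives $R(T)\ge(1-|T-t|/\bar t\,)R(t)$. Moreover $\mathbb E|T-t|\le\bar t/2$, because $(K+1)\bar t\ge4$. So $C_j\ge R(t)/2$, and therefore
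$$C_j\le D(t_j)\le(1+2\eta)C_j,\qquad W\ge(1-2\eta)\Phi. \tag{12}$$

To bound $\Phi^*$, we move all thresholds away from the extreme quantiles, in the spirit of Devanur et al. (2016) and Hartline & Taggart (2019). Let $\lambda=60\eta/n$, and compose a quantile rule with $\theta(u)=(u-\lambda)/(1-2\lambda)$. With probability at least $1-120\eta$, the vector $\theta(U_{-i})$ lies in $[0,1]^{n-1}$, and it is uniform given this event. In that case a threshold $\tau$ of the original rule becomes $u=\lambda+(1-2\lambda)\tau$.

Since $\lambda>p_0=p_J$, we have $u\in[t_j,t_{j+1}]$ for some $1\le j\le J-1$. Also $\omega(t)\le10\eta(t+1/n)$. So every $s\in[t_{j-1},t_{j+2}]$ satisfies
$$|s-u|\le3p_j\le30\eta\big(\min\{u,1-u\}+1/n\big).$$
As $(1-30\eta)\lambda\ge30\eta/n$, this yields $s\ge(1-150\eta)\tau$ and $1-s\ge(1-150\eta)(1-\tau)$. Thus $s=(1-150\eta)\tau+150\eta z$ for some $z\in[0,1]$, and concavity gives $R(s)\ge(1-150\eta)R(\tau)$.

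By (12) and Lemma 3.3(3),
$$D(u)\ge\min\{C_j,C_{j+1}\}\ge(1-2\zeta)(1-150\eta)R(\tau).$$
Now (7) gives $\Phi^*\ge(1-O(\eta))\mathrm{OPT}$. With (6), (11) and (12), the relative loss is $O(\eta)$. Choose $\eta$ to be a small constant times $\varepsilon$. ∎

### B.5 Proof of Theorem 4.2

Both lower bounds use the following two constraints.

- *Groups*, for (a), (b) and (d). There are $r$ groups, each with one *incumbent* and $h=\lfloor n/r\rfloor-1$ *challengers*, so that $hr\ge n/3$. At most one agent per group is served. Leftover agents have value zero and join the first group. For (d) we take $r=1$. Then $\mathrm{OPT}\le1$, so relative loss $\varepsilon$ implies additive loss $\varepsilon$.
- *All or none*, for (c). Either all agents are served or none is. We regard them as one group of $h=n$ challengers.

Each agent is described by a nonincreasing step function $\varphi_i$. For welfare we set $v_i=\varphi_i$. For revenue we set $v_i(q)=q^{-1}\int_0^q\varphi_i$, which gives a regular distribution. Incumbents have $\varphi\equiv1/2$. For both objectives, using Lemma A.2(3) for revenue, the loss is at least
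$$\mathbb E\Big[\max_{X'\in\mathcal X}\sum_i\varphi_i(q_i)X_i'-\sum_i\varphi_i(q_i)X_i\Big]. \tag{13}$$

Fix the mechanism that generates the data, and hence the functions $x_i$. In all mechanisms, select the equilibrium in which agents with constant weights bid zero. Let $s=1/(20\max\{m,h\})$. Each challenger gets an independent uniform sign $\sigma_i$ and a *window* made of two adjacent intervals $I_1,I_2$ of length $s$.

*Groups.* Let $I_1=(0,s]$ and $I_2=(s,2s]$. Set $\varphi_i=\frac12+\frac{\sigma_i}8$ on $I_1$, $\varphi_i=\frac14-\frac{\sigma_i}8$ on $I_2$, and $\varphi_i=0$ elsewhere. For $q>2s$, the value $v_i(q)$ does not depend on $\sigma_i$. By (1), neither does the bid. Put $l_i=1$.

*All or none.* Let $I_1=(1-2s,1-s]$ and $I_2=(1-s,1]$. Choose a nonzero solution $(\alpha_1,\alpha_2)$ of the single linear equation
$$\int_{1-2s}^1\frac{x_i'(q)}q\int_0^q\big(\alpha_1\mathbf 1_{I_1}+\alpha_2\mathbf 1_{I_2}\big)(t)\,dt\,dq=0 .$$
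Scale it so that $\max_l|\alpha_l|=\alpha_{l_i}=1$ for some $l_i\in\{1,2\}$. Set $\varphi_i=1$ outside the window, and
$$\varphi_i=-(n-1)+\frac n4\big(3(l_i-l)+\sigma_i\alpha_l\big)\quad\text{on }I_l .$$
This function is nonincreasing with values in $[1-2n,1]$. Since $s\le1/(20n)$, we have $v_i\in[0,1]$. By (1) and the choice of $\alpha$, the bids at quantiles outside the window do not depend on $\sigma_i$.

In both cases, let $E_i$ be the event that $q_i\in I_{l_i}$ and all other challengers in the group are outside their windows. These events are disjoint within a group, and each has probability at least $0.9s$. On $E_i$ it is optimal to serve $i$ exactly when $\sigma_i=1$. The wrong decision costs at least $1/8$ in (13) for groups, and $n/4$ for all or none.

Let $e_i$ be the probability, given $E_i$, that the learned mechanism makes the wrong decision. By Lemma 2.2, the probability that it serves $i$ given $E_i$ is a function of the mechanism alone. With probability at least $1-2sm\ge0.9$, no design-time quantile of $i$ falls in her window. On that event the data are independent of $\sigma_i$, so $\mathbb E\,e_i\ge0.45$.

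The average of the $e_i$ over all challengers lies in $[0,1]$. By Markov's inequality, it is at least $0.1$ with probability at least $1-0.55/0.9>1/3$. The same then holds for some fixed choice of signs. On this event the loss is
$$\gtrsim shr\gtrsim\min\{r,n/m\}\quad\text{for groups},\qquad \gtrsim sn^2\gtrsim\min\{n,n^2/m\}\quad\text{for all or none}.$$
For small $\varepsilon$ this gives the stated bounds. ∎

### B.6 Proof of Theorem 4.3

We use the constraints of Appendix B.5, now with $s=1/(4h)$.

- For groups, a challenger has $\varphi=\mathbf 1\{q\le s\}$ and is called *exceptional* if $q\le s$.
- For all or none, she has $\varphi=1$ for $q\le1-s$. Otherwise she has $\varphi=1-2n$ and is called *exceptional*.

All values lie in $[0,1]$. Serving the incumbent, or serving everyone, is optimal exactly when the group has no exceptional challenger. A wrong decision costs at least $1/2$ in (13) for groups, and at least $n$ for all or none.

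Fix any equilibrium and one challenger. Let $I$ indicate that she is exceptional, and let $Y$ be her statistic. Her bid distribution is $sG_1+(1-s)G_0$, where $G_1$ and $G_0$ are its conditional laws given $I=1$ and $I=0$. Give each run-time sample the corresponding indicator, and let $N$ be the sum of all $K+1$ indicators.

Let $E$ be an event determined by $Y$. If the mixing weight $s$ is replaced by any $u\in[0,1]$, the probability of $E$ becomes
$$\sum_{k=0}^{K+1}\mathbb P(E\mid N=k)\,b_{k,K+1}(u).$$
This is constant in $u$, because $Y$ is distribution-free. By Lemma A.1(2), $\mathbb P(E\mid N)=\mathbb P(E)$. On the other hand, $\mathbb E[I\mid N]=N/(K+1)$. Therefore
$$\mathbb P(\mathbf 1_E\ne I)\ge\mathbb E\Big|\frac N{K+1}-\mathbb P(E)\Big|\ge\frac{\mathbb E|N-\mathbb EN|}{2(K+1)} .$$

The binomial variable $N$ has variance $\nu=(K+1)s(1-s)$ and fourth central moment at most $3\nu^2+\nu$. By Hölder's inequality,
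$$\mathbb E|N-\mathbb EN|\ge\frac{\nu^{3/2}}{\sqrt{3\nu^2+\nu}}\ge\frac12\min\{\nu,\sqrt\nu\}.$$
So every guess of $I$ from $Y$ errs with probability at least
$$\kappa=\frac18\min\Big\{s,\sqrt{\frac s{K+1}}\Big\}.$$

For $\vartheta_i=\mathbb P(I_i=1\mid Y_i)$, this means $\mathbb E\min\{\vartheta_i,1-\vartheta_i\}\ge\kappa$. Hence
$$\mathbb E(1-\vartheta_i)^2=1-s-\mathbb E\,\vartheta_i(1-\vartheta_i)\le1-s-\kappa/2.$$
The pairs $(I_i,Y_i)$ are independent across agents. So the posterior probability that a group has no exceptional challenger is $\Pi=\prod_i(1-\vartheta_i)$, with the product taken over its challengers. Any decision based on the statistics is wrong with probability at least
$$\mathbb E\min\{\Pi,1-\Pi\}\ge\mathbb E\,\Pi-\mathbb E\,\Pi^2\ge(1-s)^h-(1-s-\kappa/2)^h\ge\frac{h\kappa}2(1-2s)^h\ge\frac{h\kappa}4 .$$

Since $h\kappa\gtrsim\min\{1,\sqrt{h/(K+1)}\}$, the loss is
$$\gtrsim\min\Big\{r,\sqrt{\frac{nr}{K+1}}\Big\}\quad\text{for groups},\qquad \gtrsim\min\Big\{n,\sqrt{\frac{n^3}{K+1}}\Big\}\quad\text{for all or none}.$$
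For small $\varepsilon$, this gives the entries for $K$ in Table 1. ∎
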